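\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cov}{\operatorname{cov}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Searching for Hidden Cycles under Strong Mixing Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the search for unknown frequencies in the almost periodic mean of a time series whose noise is strongly mixing at no particular rate. Candidate frequencies are ranked separately in the two halves of the sample, and the common beginning of the two rankings is reported. With probability tending to one, this procedure reports no false cycle and finds any given true one. The mean may be any almost periodic function. The noise may be stationary, in which case the control of false cycles needs no moments, or nonstationary with bounded spectrum. We also determine the exact cost of this generality. For tests that remain valid at the mixing rate $k^{-\gamma}$, the smallest squared amplitude detectable in Gaussian white noise is $\max\{1,2(1-\gamma)\}$ times the threshold of Fisher's test. Under strong mixing alone the factor is $2$, and the proposed procedure attains it.
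\\ \textbf{Keywords:} business cycle, almost periodically correlated time series, hidden periodicity, strong mixing, subsampling, detection boundary.
\end{abstract}

\section{Introduction}
Ever since \citet{Slu} produced convincing business cycles by averaging lottery numbers, a cycle seen in an economic series has had to be defended against the suspicion that it is an accident of dependent noise. The classical defence is due to \citet{Sch} and \citet{Fis}: search all frequencies and ask whether the highest peak of the periodogram is too high for chance. The theory of this peak has been carried over to linear processes \citep{ACH,DM}, to nonlinear stationary processes \citep{LL} and to nonstationary noise \citep{WZ}. These results restrict both the moments of the noise and the speed at which its dependence dies out. The same is true of general Gaussian approximations for maxima. For instance, \citet{CCW} require sub-exponential decay of the strong mixing coefficients.

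Subsampling asks for much less. For a single statistic with a limit law, strong mixing at any rate is enough \citep{PRW}. \citet{LP} brought this method to business cycle analysis. They describe the cycles by the frequencies of the mean of an Almost Periodically Correlated (APC) series, test each frequency by subsampling, and keep those that are significant. Their theory, like that of \citet{Len13}, concerns one frequency at a time, while their algorithm searches a whole band. \citet[Section 5.1]{Len11} notes how hard it is to correct subsampling quantiles for so many tests. This leaves two questions. Can one \emph{search} for cycles under strong mixing alone? If so, how much sensitivity is lost?

The purpose of this paper is to answer both. We show that the search is possible, for an arbitrary almost periodic mean, if a cycle is accepted only when both halves of the sample single it out (Theorem \ref{thm-main}). This yields simultaneous confidence intervals for the lengths of the reported cycles, and a consistent estimate of the number of cycles when it is finite. We know of no earlier frequency search with these guarantees in the absence of a mixing rate.

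We then show that the halving cannot be avoided (Theorem \ref{thm-boundary}). A sinusoid that is highly significant in the whole sample, but too weak to be found in either half, can be imitated by uncorrelated, strongly mixing noise. No calibration of any statistic removes this obstacle. We compute the detection boundary for every polynomial mixing rate $k^{-\gamma}$. Fisher's boundary can be reached if and only if $\gamma\ge 1/2$.

\section{Basic notation and definitions}
We observe $X_1,\dots,X_n$ from the real series $X_t=\mu(t)+\xi_t$, $t\in\mathbb Z$. The function $\mu$ is almost periodic (AP), that is, a uniform limit of trigonometric polynomials. The limits
\[
m(\psi)=\lim_{d\to\infty}\frac1d\sum_{j=1}^d\mu(c+j)e^{-i\psi(c+j)}
\]
exist uniformly in $c$ and determine $\mu$. Only finitely many of them exceed a given $\epsilon>0$ in modulus \citep{Cor}. The set of frequencies is $\Psi=\{\psi\in[0,2\pi):m(\psi)\ne0\}$, and $\psi$ corresponds to a cycle of length $2\pi/\psi$. Distances between frequencies are taken modulo $2\pi$, and $\dist(x,\emptyset)=\infty$. The series is APC if its mean and its autocovariances at each lag are AP functions of time.

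For two $\sigma$-fields put
\[
\alpha(\mathcal A_1,\mathcal A_2)=\sup_{F\in\mathcal A_1,\,G\in\mathcal A_2}|P(F\cap G)-P(F)P(G)|.
\]
Let $\alpha(k)$ be the supremum over $t$ of this coefficient for the $\sigma$-fields generated by $\{\xi_s:s\le t\}$ and $\{\xi_s:s\ge t+k\}$. The noise is strongly mixing if $\alpha(k)\to0$. We use the standard inequality
\begin{equation}\label{covineq}
|\cov(f,g)|\le4\|f\|_\infty\|g\|_\infty\,\alpha(\mathcal A_1,\mathcal A_2)
\end{equation}
for real $\mathcal A_1$-measurable $f$ and $\mathcal A_2$-measurable $g$. Throughout, $\ell=\log n$, and $I=[\psi_*,\psi^*]\subset(0,\pi)$ is a fixed band of frequencies.

\section{Identification problem}
We want a finite set $\hat\Psi_n$, computed from the data, with two properties. With probability tending to one, \emph{all} its points should be close to $\Psi$. Also, each frequency in $\Psi\cap I$ should eventually be close to one of its points.

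A pointwise test does not give the first property, because the number of frequencies examined grows with $n$. There is a second difficulty. To control the leakage between frequencies, \citet[Assumption 8.1]{LP} require
\begin{equation}\label{cosec}
\sum_{\psi\in\Psi\setminus\{x\}}\frac{|m(\psi)|}{|\sin((\psi-x)/2)|}<\infty\qquad\text{for every }x.
\end{equation}
This excludes some of the simplest cycles with unequal peaks and troughs.

\begin{example}
Let $\mu(t)=\exp(\cos\omega t)$ with $\omega/\pi$ irrational. Every multiple of $\omega$ is a frequency, so $\Psi$ is dense. By Baire's theorem, some $x$ satisfies $|x-\psi|<|m(\psi)|$ for infinitely many $\psi\in\Psi$. For this $x$ the series (\ref{cosec}) diverges.
\end{example}

We therefore impose no summability or separation condition on $\mu$.

\section{Replication principle}
It is tempting to select a frequency on one half of the sample and test it on the other. Strong mixing does not justify this, since the error in the available coupling inequalities grows with the number of possible selections \citep{Bra}. The event that two selections \emph{agree} behaves better, because it is expressed by an inner product.

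\begin{theorem}\label{thm-rep}
Let $\mathcal G_0$ be a finite nonrandom set and let $\alpha=\alpha(\mathcal A_1,\mathcal A_2)$.
\begin{itemize}
\item[\emph{(i)}] For $i=1,2$ let $S_i$ be an $\mathcal A_i$-measurable subset of $\mathcal G_0$ with at most $D$ elements. If $P(x\in S_1)\le p$ for all $x\in\mathcal G_0$, then
\[
P(S_1\cap S_2\neq\emptyset)\le D(p+8\alpha).
\]
\item[\emph{(ii)}] For $i=1,2$ let $\mathcal L_i$ be an $\mathcal A_i$-measurable ordered list of any length, drawn from a finite set containing $\mathcal G_0$. If $P(x\in\mathcal L_1)\le p$ for all $x\in\mathcal G_0$, then the longest common initial segment of the two lists meets $\mathcal G_0$ with probability at most $p+8\alpha$.
\end{itemize}
\end{theorem}

Think of $\mathcal G_0$ as the false frequencies. If each of them enters the first list with probability at most $1\%$, then the probability of reporting any of them is at most $1\%+8\alpha$. No correction for the number of frequencies is needed.

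Part (i) is a short consequence of the covariance inequality for Hilbert space valued variables \citep{Deh}. Intersecting selections from two halves is familiar for independent data \citep{MB}, and stopping at the first failure comes from fixed-sequence testing \citep{WK}. The remaining task is to build lists that agree on every true cycle.

\section{Statistical model of cyclical fluctuations}
\subsection{Model structure and assumptions}
We consider three conditions on the noise. In the last two, $(c_t)$ is any finitely supported real sequence.
\begin{itemize}
\item[(S)] The series $\{\xi_t\}$ is strictly stationary. No moments are assumed.
\item[(B)] $E\xi_t=0$ and $E(\sum c_t\xi_t)^2\le\sigma^2\sum c_t^2$.
\item[(G)] $E\exp(\sum c_t\xi_t)\le\exp(\sigma^2\sum c_t^2/2)$.
\end{itemize}
Condition (B) says that the spectrum is bounded. It holds for every centred APC series with $\sup_t\sum_\tau|\cov(\xi_t,\xi_{t+\tau})|\le\sigma^2$, whatever the frequencies of its autocovariance. Condition (G) holds for Gaussian noise satisfying (B), and it implies (B). It is used only to measure sensitivity. Finite moving averages preserve strong mixing and each of these conditions, up to the value of $\sigma$. So $X_t$ may be the series obtained after seasonal adjustment and differencing, as in \citet{LP}.

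\subsection{Cycle identification and estimation}
Put
\begin{gather*}
b=\lfloor n\ell^{-1/2}/10\rfloor,\qquad q=\lfloor n\ell^{-1/4}/4\rfloor,\qquad N=\lfloor n/2\rfloor-2b,\\
h=\ell^{1/8}/n,\qquad H=\ell^2/n,\qquad \lambda=\ell^{3/8}/\sqrt n .
\end{gather*}
Let $\kappa$ be the $\lceil\ell\rceil$-fold convolution of the uniform distribution on $\{0,\dots,\lfloor b/\lceil\ell\rceil\rfloor-1\}$. Let $w^d$ be the convolution of $\kappa$ with the uniform distribution on $\{1,\dots,d\}$. The weights $w^d_j$ sum to one, are at most $1/d$, and vanish outside $1\le j<d+b$. The tapered subsample estimator of $m(\psi)$ is
\[
Z^{c,d}(\psi)=\sum_jw_j^d\,X_{c+j}\,e^{-i\psi(c+j)} .
\]
The two halves start at $c_1=0$ and $c_2=\lceil n/2\rceil+b$.

Let $U,V$ be independent and uniform on $[0,1]$, and independent of the data. Divide the frequency axis into cells of length $h$ with centres $h(U+j)$, $j\in\mathbb Z$. Let $\mathcal G$ be the set of centres of the cells that meet $I$. Steps 1 and 2 are carried out in each half, $i=1,2$.

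\begin{itemize}
\item[]\textbf{Step 1 -- screening by subsampling.} Let $\Pi(z)=z/\max(1,|z|)$. Retain $x\in\mathcal G$ if the subsamples agree on its phase, in the sense that
\[
R_i(x)=\Big|\frac1q\sum_{t=0}^{q-1}\Pi\big(Z^{c_i+t,b}(x)/\lambda\big)\Big|\ge\frac12 .
\]
\item[]\textbf{Step 2 -- ranking the peaks.} Put $T_i(x)=\sup_{|\psi-x|\le h/2}|Z^{c_i,N}(\psi)|$. Call $x$ a peak if $T_i(x)\ge T_i(x')$ for all $x'\in\mathcal G$ with $|x'-x|\le2H$. The level of $x$ is
\[
\lfloor\varphi(T_i(x))+V\rfloor,\qquad \varphi(y)=|\log y|^{1/4}\log y,\quad\varphi(0)=-\infty.
\]
The list $\mathcal L_i$ consists of the retained peaks in order of decreasing level. Peaks on the same level are ordered by frequency.
\item[]\textbf{Step 3 -- replication.} Let $\hat\Psi_n$ be the longest common initial segment of $\mathcal L_1$ and $\mathcal L_2$.
\end{itemize}

The random rounding by $U$ and $V$ makes nearly equal estimates exactly equal, a device used for replicable algorithms by \citet{ILPS}. The procedure uses neither $\sigma$ nor the mixing rate.

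\begin{theorem}\label{thm-main}
\leavevmode
\begin{itemize}
\item[\emph{(i)}] \emph{No false cycles.} Assume \emph{(S)} or \emph{(B)}, and let $\mu$ be any AP function with $\|\mu\|_\infty\le M$. For $n\ge n_0(M,I)$,
\[
P\big(\dist(x,\Psi)\ge H\text{ for some }x\in\hat\Psi_n\big)\le C\big(\ell^{-1/8}+\alpha(b)\big).
\]
The constant $C$ depends only on $I$ under \emph{(S)}, and only on $\sigma$ under \emph{(B)}.
\item[\emph{(ii)}] \emph{Every cycle is found.} Let the noise be strongly mixing, centred and uniformly integrable, and let $\mu$ be any AP function. Then for each $\psi\in\Psi\cap I$,
\[
P\big(\dist(\psi,\hat\Psi_n)\le h\big)\to1.
\]
Suppose also that \emph{(S)} or \emph{(B)} holds, and that $\Psi$ is finite and avoids the endpoints of $I$. Then $P\big(|\hat\Psi_n|=|\Psi\cap I|\big)\to1$.
\item[\emph{(iii)}] \emph{Sensitivity.} Fix $s\ge1$, $M$ and $r>2$, and assume \emph{(G)}. Let $\mu(t)=\sum_{j=1}^s2\Re(m_je^{i\psi_jt})$, where the $\psi_j\in I$ are at least $5H$ apart and
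\[
r\sigma^2\,\frac{\log n}{n}\le|m_j|^2\le M^2.
\]
Then $P\big(\dist(\psi_j,\hat\Psi_n)\le h\text{ for all }j\big)\to1$, uniformly over such means and noises.
\end{itemize}
\end{theorem}

By (i), the intervals $\big(2\pi/(x+H),\,2\pi/(x-H)\big)$, $x\in\hat\Psi_n$, are simultaneous confidence intervals. Under strong mixing, with probability tending to one, each of them contains the length of a true cycle.

\section{Detection boundary}
Consider testing $\mu\equiv0$ against
\begin{equation}\label{alt}
\mu(t)=2\Re(me^{i\psi t}),\qquad |m|^2=r\sigma^2\,\frac{\log n}{n},
\end{equation}
with $\psi$ and $\arg m$ unknown. In Gaussian white noise Fisher's test detects (\ref{alt}) when $r>1$, and no test does when $r<1$ \citep[cf.][]{Ing}. Theorem \ref{thm-main} needs $r>2$. We now show that this gap belongs to the problem.

Let $a(k)$ be a positive nonincreasing sequence with $a(k)\to0$ and $a(k)=k^{-\gamma+o(1)}$, where $0\le\gamma<\infty$. The case $\gamma=0$ covers all rates slower than every power. Let $\mathcal N(\sigma,a)$ be the class of noises that satisfy (B) and $\alpha(k)\le a(k)$ for all $k\ge1$. The \emph{size} $s_n$ of a test is the supremum of its rejection probability over this class when $\mu\equiv0$. Its \emph{average power} $\pi_n(r)$ is the rejection probability under (\ref{alt}) with independent $N(0,\sigma^2)$ noise, averaged over uniform $\psi\in(0,\pi)$ and uniform $\arg m$.

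\begin{theorem}\label{thm-boundary}
Let $r^*=\max\{1,\,2(1-\gamma)\}$.
\begin{itemize}
\item[\emph{(i)}] If $r>r^*$, there is a test with $s_n\to0$ whose power against \emph{(\ref{alt})} tends to one, uniformly over $\psi\in I$, $\arg m$ and all noises satisfying \emph{(G)}. If $r>2$, rejecting when $\hat\Psi_n\neq\emptyset$ is such a test for all $a$ and $\sigma$ at once.
\item[\emph{(ii)}] If $r<r^*$, every test satisfies $\pi_n(r)\le s_n+o(1)$. This remains true if the size is computed only over the members of $\mathcal N(\sigma,a)$ that are uncorrelated with constant variance $\sigma^2$, and hence APC.
\item[\emph{(iii)}] Let $\gamma=0$ and $r<2$. If the size tends to zero over the strictly stationary members of $\mathcal N(\sigma,a)$ alone, then $\pi_n(r)\to0$.
\end{itemize}
\end{theorem}

In particular, for $\gamma<1/2$, every test that has the sensitivity of Fisher's test over $(0,\pi)$ has size tending to one.

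The reason for the factor $2$ is the following. Add to white noise a burst of length $n$ that consists of a sinusoid with random frequency and phase. The result is still uncorrelated. If $1<r<2$, the burst is clearly visible as a whole. But wherever the time axis is cut, one side contains at most half of it, and on that side it is lost among the peaks of the noise. So the past and the future are nearly independent in the sense of strong mixing.

\section{Concluding remarks}
A search for cycles can be carried out under strong mixing with no rate, and for every almost periodic mean. The rule that makes it valid is to report only what both halves of the sample rank first. Its cost in sensitivity is that of discarding half of the observations, and under strong mixing alone no valid test pays less.

The results have limits. The tuning constants were chosen for the proofs and have not been calibrated for short macroeconomic samples, although Theorem \ref{thm-rep} holds for any lists and any $n$. The sharp sensitivity is proved under (G), and for heavier tails we prove only consistency. The test that reaches $r^*<2$ uses $\sigma$ and $\gamma$. For $0<\gamma<1/2$ we do not know whether the boundary is lower when validity is required only for stationary noise.

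\section{Appendix}
We write $W^{c,d}(\psi)$ for $Z^{c,d}(\psi)$ computed from $\xi$ in place of $X$.

\begin{proof}[\textbf{Proof of Theorem \ref{thm-rep}}]
For $F,G\subset\mathcal G_0$ put
\[
\Delta(F,G)=P(S_1=F,S_2=G)-P(S_1=F)P(S_2=G).
\]
Then
\[
E|S_1\cap S_2|=\sum_xP(x\in S_1)P(x\in S_2)+\sum_{F,G}\Delta(F,G)\langle\mathbf 1_F,\mathbf 1_G\rangle .
\]
The first sum is at most $pD$. By (\ref{covineq}), $|\sum\Delta(F,G)f_Fg_G|\le4\alpha$ for all numbers $f_F,g_G\in[-1,1]$. Grothendieck's inequality states that such a bound extends to inner products of vectors in the unit ball of a real Hilbert space, at the cost of a factor less than $2$ \citep{Pis}. The relevant vectors have length at most $\sqrt D$, so the second sum is at most $8\alpha D$. This proves (i).

For (ii), let $S_i$ consist of the first element of $\mathcal L_i$ that lies in $\mathcal G_0$, if there is one. If the common initial segment meets $\mathcal G_0$, then $S_1=S_2\neq\emptyset$. Apply (i) with $D=1$.
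\end{proof}

The first lemma replaces condition (\ref{cosec}). It is an iterated form of Bohr's inequality.

\begin{lemma}\label{lem-leak}
Let $\mu$ be a complex AP function and let $\dist(\psi,\Psi)\ge H$. For $n$ larger than an absolute constant, and for all $c$ and $d$,
\[
\Big|\sum_jw^d_j\,\mu(c+j)e^{-i\psi(c+j)}\Big|\le\|\mu\|_\infty/n .
\]
\end{lemma}
\begin{proof}
The AP function $\nu(t)=\mu(t)e^{-i\psi t}$ has no frequency in $(-H,H)$. Let $F_t$ be the probability weights on $\mathbb Z$ proportional to $\big(\sin(Ht/4)/(Ht/4)\big)^4$. Then $\sum|t|F_t\le C/H$. By Poisson summation, the transfer function of $F$ vanishes outside $(-H,H)$ modulo $2\pi$. All Fourier coefficients of $F*\nu$ are therefore zero, so $F*\nu=0$.

Let $u$ be uniform on $p=\lfloor b/\lceil\ell\rceil\rfloor$ consecutive integers. Then
\[
\|u*\nu\|_\infty\le\|u-u*F\|_1\|\nu\|_\infty\le\frac2p\sum_t|t|F_t\,\|\nu\|_\infty\le\frac{2C}{pH}\|\nu\|_\infty .
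\]
Since $pH\to\infty$, the last factor is eventually at most $1/e$. The function $u*\nu$ again has no frequency in $(-H,H)$. Repeating the estimate $\lceil\ell\rceil$ times gives the factor $1/n$. The final average over $d$ terms does not increase the bound.
\end{proof}

\begin{lemma}\label{lem-ww}
If the noise is strongly mixing, centred and uniformly integrable, then $\sup_cE\sup_\psi|W^{c,d}(\psi)|\to0$ as $d\to\infty$.
\end{lemma}
\begin{proof}
Since $W^{c,d}$ is a $\kappa$-average of untapered averages of length $d$, it suffices to treat the latter. By truncating and recentring we may assume $|\xi_t|\le M$. For $J\le d$, van der Corput's inequality gives
\[
\sup_\psi\Big|\frac1d\sum_{j=1}^d\xi_{c+j}e^{-i\psi j}\Big|^2\le\frac{2M^2}J+\frac4J\sum_{\tau=1}^{J-1}\Big|\frac1d\sum_{j=1}^{d-\tau}\xi_{c+j}\xi_{c+j+\tau}\Big| .
\]
By (\ref{covineq}), each inner average has mean at most $4M^2\alpha(\tau)$ in modulus, and its variance tends to zero uniformly in $c$. Take expectations, let $d\to\infty$, and then let $J\to\infty$.
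\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm-main}(i)}]
Condition on $U,V$ and let $\mathcal G_0=\{x\in\mathcal G:\dist(x,\Psi)\ge H\}$. The two lists use observations more than $b$ apart. By Theorem \ref{thm-rep}(ii), it suffices to bound $P(R_1(x)\ge1/2)$ for $x\in\mathcal G_0$.

The map $\Pi$ is $1$-Lipschitz. By Lemma \ref{lem-leak}, $R_1(x)\le|\bar Y|+M/(n\lambda)$, where
\[
\bar Y=\frac1q\sum_{t=0}^{q-1}Y_t,\qquad Y_t=\Pi\big(W^{t,b}(x)/\lambda\big).
\]
For large $n$ it is therefore enough to bound $P(|\bar Y|\ge1/4)$.

Under (B) we have $E|Y_t|\le\sigma/(\lambda\sqrt b)\le C\sigma\ell^{-1/8}$, and Markov's inequality applies.

Under (S), $W^{t,b}(x)$ has the law of $e^{-ixt}W^{0,b}(x)$. Since $\Pi$ commutes with rotations, $EY_t=e^{-ixt}EY_0$. Hence $|E\bar Y|\le1/(q\sin(x/2))$. If $|t-t'|\ge3b$, then $Y_t$ and $Y_{t'}$ use observations more than $b$ apart. Applying (\ref{covineq}) to real and imaginary parts,
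\[
E|\bar Y-E\bar Y|^2\le6b/q+8\alpha(b).
\]
As $b/q=O(\ell^{-1/4})$, Chebyshev's inequality completes the proof.
\end{proof}

In the next two proofs we use two elementary facts. First, for $0<|y|\le\pi$,
\begin{equation}\label{dirichlet}
\Big|\sum_jw_j^Ne^{iyj}\Big|\le\min\Big\{1,\frac{\pi}{N|y|}\Big\}.
\end{equation}
Second, a given frequency lies at distance at least $\ell^{1/16}/n$ from all cell boundaries with probability $1-2\ell^{-1/16}$. On that event we call it \emph{interior}. By (\ref{dirichlet}), an interior frequency with coefficient $m$ contributes $o(|m|)$ to $Z^{c_i,N}$ on every cell but its own.

\begin{proof}[\textbf{Proof of Theorem \ref{thm-main}(ii)}]
\emph{Heights.} Let $m^*(x)$ be the largest value of $|m|$ on the cell of $x$. We claim that
\begin{equation}\label{heights}
\max_{x\in\mathcal G}|T_i(x)-m^*(x)|\stackrel{p}{\longrightarrow}0 .
\end{equation}
Take a trigonometric polynomial within $\delta$ of $\mu$ in the supremum norm. Replacing $\mu$ by it changes $T_i$ and $m^*$ by at most $\delta$. Its finitely many frequencies are all interior with probability tending to one. For this polynomial, (\ref{heights}) follows from (\ref{dirichlet}) and Lemma \ref{lem-ww}. Now let $\delta\to0$.

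\emph{Screening.} Fix $y\in\Psi$, and let $x$ be the centre of its cell. We have $h(q+2b)\to0$, and $E|X_t|$ is bounded. Hence, uniformly in $0\le t<q$,
\[
E\big|Z^{c_i+t,b}(x)-e^{i(y-x)c_i}Z^{c_i+t,b}(y)\big|\to0 .
\]
Also $E|Z^{c_i+t,b}(y)-m(y)|\to0$ uniformly in $t$, by Lemma \ref{lem-ww} and the uniformity of the limit defining $m(y)$. Since $\lambda\to0$ and $m(y)\ne0$, it follows that $R_i(x)\to1$ in probability.

\emph{Ranking.} The set $\Psi$ is countable, so almost surely $\varphi(|m(y)|)+V\notin\mathbb Z$ for all $y\in\Psi$. Fix such a $V$. Given $\psi\in\Psi\cap I$, put $j_0=\lfloor\varphi(|m(\psi)|)+V\rfloor$, and define $\epsilon>0$ by $\varphi(\epsilon)+V=j_0$. The set $\Psi_0=\{y:|m(y)|>\epsilon\}$ is finite and contains $\psi$. Off this set, the supremum of $|m|$ is smaller than $\epsilon$.

By (\ref{heights}), the following holds with probability tending to one. In both halves, the points of $\mathcal G$ of level at least $j_0$ are exactly those whose cells meet $\Psi_0$, and their levels are the same in both halves. They are more than $2H$ apart, so they are peaks. They also pass Step 1. Hence both lists begin with these points in the same order, and $\hat\Psi_n$ contains the centre of the cell of $\psi$. Integrating over $V$ proves the first claim.

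Finally, let $\Psi$ be finite and avoid the endpoints of $I$. By (i), with probability tending to one every reported point is within $H$ of some $y\in\Psi\cap I$. By (\ref{heights}), the only peak that close to $y$ is the centre of its cell. This proves the second claim.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm-main}(iii)}]
Write $W=W^{c_i,N}$, and fix $r'\in(2,r)$. The variable $\Re(e^{i\theta}W(\psi))$ is a linear form in the noise. The sum of its squared coefficients is at most $1/N$ for every $\psi$. For $\psi$ in a small neighbourhood $I'$ of $I$, it is at most
\[
\frac1N\sum_jw^N_j\cos^2\big(\psi(c_i+j)-\theta\big)=\frac{1+o(1)}n ,
\]
by (\ref{dirichlet}). Apply (G) and a union bound over frequencies spaced by $1/(n\ell)$ and phases spaced by $1/\ell$. Bernstein's inequality $\|W'\|_\infty\le n\|W\|_\infty$ then gives $\|W\|_\infty=O_P(\sqrt{\ell/n})$ and
\begin{equation}\label{noisemax}
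P\Big(\sup_{I'}|W|\le\sigma\sqrt{r'\ell/n}\Big)\to1 .
\end{equation}
On a single cell, bounding the supremum by the value at the centre plus $\int|W'|$ gives
\[
E\sup|W|\le\sigma N^{-1/2}(1+nh)=O(\ell^{1/8}n^{-1/2}).
\]

Let $x_j$ be the centre of the cell of $\psi_j$. With probability tending to one, all the $\psi_j$ are interior. By Lemma \ref{lem-leak}, each exponential in $\mu$ contributes $O(1/n)$ at distance $H$ or more from its frequency. Therefore
\begin{equation}\label{relerr}
T_i(x_j)=|m_j|\big(1+O_P(\ell^{-3/8})\big).
\end{equation}
On the event in (\ref{noisemax}), any $x\neq x_j$ within $2H$ of $x_j$ satisfies $T_i(x)\le o(|m_j|)+\sigma\sqrt{r'\ell/n}$. With probability tending to one this is less than $T_i(x_j)$. So $x_j$ is a peak and these points are not. All remaining points satisfy $T_i(x)\le(1+o(1))\sigma\sqrt{r'\ell/n}$.

We have $y\varphi'(y)=\frac54|\log y|^{1/4}$, which is of exact order $\ell^{1/4}$ when $y$ is of order $\sqrt{\ell/n}$. Since $r'<r$, the remaining points are on lower levels than every $x_j$. By (\ref{relerr}),
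\[
\varphi(T_i(x_j))=\varphi(|m_j|)+O_P(\ell^{-1/8}).
\]
As $V$ is uniform, $x_j$ has the same level in both halves with probability tending to one.

It remains to check Step 1. Uniformly in $0\le t<q$,
\[
Z^{c_i+t,b}(x_j)=m_je^{i(\psi_j-x_j)c_i}\big(1+O(hq)\big)+O(1/n)+W^{c_i+t,b}(x_j).
\]
Here $hq\to0$, $E|W^{c_i+t,b}(x_j)|\le\sigma/\sqrt b=o(|m_j|)$ and $\lambda=o(|m_j|)$. So $R_i(x_j)\to1$ in probability. Both lists thus begin with $x_1,\dots,x_s$ arranged in the same order.
\end{proof}

From now on we take $\sigma=1$ and write the alternative (\ref{alt}) as $A\cos(\psi t+\theta)$, where $A^2=4r\ell/n$.

\begin{proof}[\textbf{Proof of Theorem \ref{thm-boundary}(i)}]
The case $r>2$ follows from parts (i) and (iii) of Theorem \ref{thm-main}. This settles $\gamma=0$. Let $\gamma>0$, and choose $r'\in(r^*,\min\{r,2\})$. Then there is an $\epsilon>0$ with
\begin{equation}\label{choice}
1-r'/2+3\epsilon<\min\{\gamma,\,r'/2\}.
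\end{equation}

\emph{The test.} Let $K=\lceil\ell^8\rceil$. Place $2K$ blocks of common length $(1+o(1))n/(2K)$ in $\{1,\dots,n\}$, with gaps of at least $g=\lfloor n/(K\ell)\rfloor$. Let $u=(\psi,\theta)$ run over a grid in $I\times[0,2\pi)$ with spacings $1/(n\ell)$ and $1/\ell$. The grid has $n^{1+o(1)}$ points. Put
\[
y_j(u)=\sqrt{4r'\ell/n}\sum_{t\in\text{block }j}X_t\cos(\psi t+\theta),\qquad
\chi(y)=\log\min\{1+y+y^2/2,\;e\}.
\]
The function $\chi$ is a variant of the influence function of \citet{Cat}. Let $Q_1(u)$ and $Q_2(u)$ be the sums of $\chi(y_j(u))$ over the first and the last $K$ blocks. Let $S_i=\{u:Q_i(u)\ge r'\ell\}$ if this set has at most $D=n^{1-r'/2+2\epsilon}$ elements, and let $S_i=\emptyset$ otherwise. Reject if $S_1\cap S_2\ne\emptyset$. Note that the squared coefficients of the $y_j(u)$, summed over one half, equal $(1+o(1))r'\ell$.

\emph{Size.} Let $\mu\equiv0$ and fix $u$. Let $e_j$ be the conditional expectation of $e^{\chi(y_j)}$ given the earlier blocks, and put $\Delta_j=|e_j-Ee_j|$. Then $e_j\le1+Ey_j^2/2+\Delta_j$, and $E\Delta_j\le4e\,a(g)$ by (\ref{covineq}).

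The product $\prod_{j\le K}e^{\chi(y_j)}/e_j$ has mean one. On the event $\sum_{j\le K}\Delta_j\le1$, condition (B) gives $\prod_{j\le K} e_j\le n^{r'/2+o(1)}$. Two applications of Markov's inequality yield
\[
P(Q_1(u)\ge r'\ell)\le n^{-r'/2+o(1)}+4eK\,a(g).
\]
Since $a(g)=n^{-\gamma+o(1)}$, Theorem \ref{thm-rep}(i) and (\ref{choice}) give $s_n\le n^{-\epsilon+o(1)}$.

\emph{Power.} Under (\ref{alt}) and (G), a union bound gives $\max_{j,u}|y_j(u)|=O_P(\ell/\sqrt K)=O_P(\ell^{-3})$. As $\chi(y)=y+O(|y|^3)$ near zero, $Q_i(u)$ differs from the corresponding sum of the $y_j(u)$ by $o_P(1)$, uniformly in $u$.

At the grid point nearest to the true parameter, this sum is $(1+o(1))\sqrt{rr'}\,\ell+O_P(\sqrt\ell)$. It exceeds $r'\ell+1$ with probability tending to one. If $\psi$ is at least $n^{-1+\epsilon}$ away from the true frequency, the sum has mean $o(1)$. By (G), it then exceeds $r'\ell-1$ with probability at most $n^{-r'/2+o(1)}$. The expected number of grid points at which the sum exceeds $r'\ell-1$ is thus at most
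\[
n^{1-r'/2+o(1)}+n^{\epsilon+o(1)}=o(D).
\]
So with probability tending to one, both $S_1$ and $S_2$ contain the nearest grid point.
\end{proof}

For the lower bounds, let $E_0$ denote expectation under a standard Gaussian law on a Euclidean space. Let $u=(\psi,\theta)$ be uniform on $(0,\pi)\times(0,2\pi)$, with expectation $E_u$. Let $v_u=(\cos(\psi t+\theta))_t$, where $t$ runs over an interval of integers. Then
\begin{equation}\label{iso}
E_uv_u=0,\qquad E_u\langle z,v_u\rangle^2=|z|^2/2\quad\text{for every vector }z.
\end{equation}
Call $u$ \emph{regular} if $\dist(\psi,\{0,\pi\})\ge n^{-3/4}$. The other values have probability at most $n^{-3/4}$. For regular $u$, the sum of $\cos^2(\psi t+\theta)$ over any $d$ consecutive integers is $d/2+O(n^{3/4})$.

We also need a standard Gaussian covariance identity.

\begin{lemma}\label{lem-field}
For every measurable $f$ with values in $[0,1]$ there is a vector field $\Gamma_f$ with $E_0|\Gamma_f|^2\le1$ such that, for all Lipschitz functions $\phi$,
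\[
E_0[(f-E_0f)\phi]=E_0\langle\Gamma_f,\nabla\phi\rangle .
\]
\end{lemma}
\begin{proof}
By the Gaussian Poincar\'e inequality, the left side is at most $(E_0|\nabla\phi|^2)^{1/2}$ in modulus. It is therefore a linear functional of $\nabla\phi$ of norm at most one. Apply the Hahn--Banach and Riesz theorems.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm-boundary}(ii)}]
\emph{The imitating law.} Fix an integer $K$ and $\eta>0$. Choose a smooth, compactly supported probability density with mean $0$ and variance $1$, within $\eta/K$ of $N(0,1)$ in total variation. Let $\rho$ be its ratio to the $N(0,1)$ density, with support in $[-R,R]$.

Divide $\{1,\dots,n\}$ into $K$ consecutive blocks of nearly equal length. Let $v_{u,j}$ equal $v_u$ on block $j$ and zero elsewhere. For $x\in\mathbb R^n$ put
\[
e_{u,j}=v_{u,j}/|v_{u,j}|,\qquad\beta_j=A|v_{u,j}|,\qquad z_j=\langle x,e_{u,j}\rangle .
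\]
Let $Q_u$ be the law whose density with respect to the standard Gaussian law is
\[
L_u(x)=\prod_{j=1}^Ke^{\beta_jz_j-\beta_j^2/2}\rho(z_j-\beta_j).
\]
It has mean $Av_u$ and identity covariance, and it is within $\eta$ of $N(Av_u,\mathrm{Id})$ in total variation. By (\ref{iso}), the mixture $Q=E_uQ_u$ has mean zero and covariance $(1+A^2/2)\mathrm{Id}$.

Define the noise on $\{1,\dots,n\}$ as a draw from $Q$ divided by $(1+A^2/2)^{1/2}$. Elsewhere take independent $N(0,1)$ variables. This noise is uncorrelated with unit variance. The rescaling moves $N(Av_u,\mathrm{Id})$ by $O(\sqrt nA^2)=o(1)$ in total variation. Hence every test rejects under this noise with probability at least $\pi_n(r)-\eta-o(1)$.

\emph{The mixing coefficient.} Cut $\{1,\dots,n\}$ at any point and write $x=(x^-,x^+)$. Let $f(x^-)$ and $g(x^+)$ take values in $[0,1]$, and put $\tilde f=f-E_0f$ and $\tilde g=g-E_0g$. Let $E_u'$ be the average over regular $u$. Let $Q'$ be the law with density $L=E_u'L_u$. It is within $n^{-3/4}$ of $Q$ in total variation, and
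\begin{equation}\label{covdec}
\cov_{Q'}(f,g)=E_0[\tilde f\tilde gL]-E_0[\tilde fL]\,E_0[\tilde gL].
\end{equation}

For regular $u$ we have $\beta_j^2/2=(1+o(1))r\ell/K$. The first and second derivatives of $L_u$ with respect to $z_1,\dots,z_K$ are bounded by $C\ell M_u$, where $C$ depends on $\rho$, $K$ and $r$, and
\[
M_u=\prod_{j=1}^Ke^{\beta_jz_j-\beta_j^2/2}\,\mathbf 1\{z_j\le\beta_j+R\}.
\]
The factors of $M_u$ are independent under $E_0$. Each has mean at most $1$ and is bounded by $n^{r/K+o(1)}$. Let $K_-$ and $K_+$ be the numbers of blocks meeting the two sides of the cut, and put $s_\pm=rK_\pm/K$. Then $s_-+s_+\le r(1+1/K)$, and
\[
E_0[M_u\mid x^\pm]\le n^{s_\pm+o(1)}.
\]
Extend the fields $\Gamma_f(x^-)$ and $\Gamma_g(x^+)$ by zeros to vectors in $\mathbb R^n$. By (\ref{iso}), $E'_u\langle z,e_{u,j}\rangle^2\le3K|z|^2/n$ for large $n$. Conditioning on $x^-$ and on $x^+$, respectively, we obtain
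\begin{equation}\label{schur}
\begin{aligned}
E_u'E_0\big[M_u\langle\Gamma_f,e_{u,j}\rangle^2\big]&\le n^{s_--1+o(1)},\\
E_u'E_0\big[M_u\langle\Gamma_g,e_{u,j}\rangle^2\big]&\le n^{s_+-1+o(1)}.
\end{aligned}
\end{equation}

Apply Lemma \ref{lem-field} first in $x^-$ and then in $x^+$. This gives
\[
E_0[\tilde f\tilde gL]=\sum_{j,k}E_u'E_0\Big[\frac{\partial^2L_u}{\partial z_j\partial z_k}\langle\Gamma_f,e_{u,j}\rangle\langle\Gamma_g,e_{u,k}\rangle\Big].
\]
By the Cauchy--Schwarz inequality with weight $M_u$, and by (\ref{schur}), this is at most $n^{(s_-+s_+)/2-1+o(1)}$ in modulus. A single application of the lemma, together with $E_0M_u\le1$, gives in the same way
\begin{equation}\label{onesided}
|E_0[\tilde fL]|\le n^{(s_--1)/2+o(1)},\qquad|E_0[\tilde gL]|\le n^{(s_+-1)/2+o(1)}.
\end{equation}
All these bounds are uniform in the cut and in $f,g$. By (\ref{covdec}), the noise satisfies
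\begin{equation}\label{alphabound}
\alpha(k)\le n^{r(1+1/K)/2-1+o(1)}+3n^{-3/4}\qquad(k\ge1).
\end{equation}
Also $\alpha(k)=0$ for $k\ge n$.

\emph{Conclusion.} Suppose $1\le r<2(1-\gamma)$, so that $\gamma<1/2$. Choose $K$ with $r(1+1/K)/2-1<-\gamma$. For large $n$, the bound (\ref{alphabound}) is below $a(n)$, so the noise belongs to $\mathcal N(1,a)$. Hence $s_n\ge\pi_n(r)-\eta-o(1)$.

Suppose instead that $r<1$. Apply the first bound in (\ref{onesided}) with $x^-=x$ and $s_-=r$, taking for $f$ the test itself. It shows that $\pi_n(r)$ exceeds the rejection probability under Gaussian white noise by at most $\eta+o(1)$. In both cases $\eta$ is arbitrary.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm-boundary}(iii)}]
Choose $\epsilon>0$ and $s<s'<1$ with $r(1+\epsilon)/2<s$, and put $n'=\lceil(1+\epsilon)n\rceil$.

\emph{Half a burst has little influence.} Consider an interval of at most $n'/2$ integers and a standard Gaussian vector $\zeta$ indexed by it. We claim that there is a $c>0$ such that, for large $n$ and every $f$ with values in $[0,1]$,
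\begin{equation}\label{influence}
E_u\big|Ef(\zeta+Av_u)-Ef(\zeta)\big|\le n^{-c}.
\end{equation}
For regular $u$, the number $\beta=A|v_u|$ satisfies $\beta^2\le2s\ell$. Put $L_u=\exp(A\langle x,v_u\rangle-\beta^2/2)$. The difference in (\ref{influence}) equals $E_0[(f-E_0f)L_u]$.

Under the shifted law, $\log L_u$ is $N(\beta^2/2,\beta^2)$. Replacing $L_u$ by $\min\{L_u,n^{s'}\}$ therefore changes the difference by at most $n^{-(s'-s)^2/(4s)}$. By Lemma \ref{lem-field} and the Cauchy--Schwarz inequality, the square of what remains is
\[
\Big(A\,E_0\big[L_u\mathbf 1\{L_u<n^{s'}\}\langle\Gamma_f,v_u\rangle\big]\Big)^2\le A^2n^{s'}E_0\langle\Gamma_f,v_u\rangle^2 .
\]
By (\ref{iso}), its average over $u$ is $O(\ell\,n^{s'-1})$. The values of $u$ that are not regular add at most $n^{-3/4}$. This proves (\ref{influence}).

\emph{The noise.} Take independent variables $\zeta_t\sim N(0,1)$, $B_j\sim\text{Bernoulli}(1/n')$ and uniform $(\psi_j,\theta_j)$, for $t,j\in\mathbb Z$. Put
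\[
\xi_t=(1+A^2/2)^{-1/2}\Big(\zeta_t+A\sum_{j=t-n'}^{t-1}B_j\cos\big(\psi_j(t-j)+\theta_j\big)\Big).
\]
Thus $B_j=1$ starts a burst on $\{j+1,\dots,j+n'\}$. The series is strictly stationary and, by (\ref{iso}), uncorrelated with unit variance. Moreover $\alpha(k)=0$ for $k\ge n'$.

Let $f$ and $g$ be the indicators of events determined by the times $t\le0$ and $t\ge1$, respectively. Fewer than $n'$ values of $j$ give bursts that cross this cut. Let $\Theta_1$ collect the variables $(B_j,\psi_j,\theta_j)$ for those with at most $n'/2$ points in the future. Let $\Theta_2$ collect them for the others, which have fewer than $n'/2$ points in the past. Given $(\Theta_1,\Theta_2)$, the variables $f$ and $g$ are independent. So $\cov(f,g)=\cov(F,G)$, where $F$ and $G$ are their conditional expectations.

Let $F_0(\Theta_1)$ be $F$ computed with the bursts in $\Theta_2$ deleted. Let $G_0(\Theta_2)$ be $G$ computed with the bursts in $\Theta_1$ deleted. Delete the bursts one at a time, and apply (\ref{influence}) conditionally on all the other bursts. Each is present with probability $1/n'$, so
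\[
E|F-F_0|\le n^{-c},\qquad E|G-G_0|\le n^{-c}.
\]
Since $F_0$ and $G_0$ are independent, $|\cov(f,g)|\le2n^{-c}$. As $\gamma=0$, we have $2n^{-c}\le a(n')$ for large $n$. Hence the noise belongs to $\mathcal N(1,a)$.

\emph{Conclusion.} At least $\epsilon n$ values of $j$ give bursts that cover $\{1,\dots,n\}$, and at most $2n'$ give bursts that meet it. So with probability at least some $c_\epsilon>0$, exactly one burst meets the sample and it covers the whole sample. On this event the sample is distributed as $(\zeta+Av_u)/(1+A^2/2)^{1/2}$ with $u$ uniform. As before, the rescaling is negligible in total variation. The rejection probability under this stationary noise is therefore at least $c_\epsilon(\pi_n(r)-o(1))$, which proves the claim.
\end{proof}

\end{document}
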